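# A Short Proof of the Log-Concavity Dichotomy for the Cost of Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job is replicated at $r$ servers, and all its replicas are canceled when the first one finishes. Suppose that their service times are i.i.d. copies of $X>0$, and that their start times are arbitrary but independent of these service times. Joshi, Soljanin and Wornell proved that if the tail of $X$ is log-concave, then the expected total server time is at least $\mathbb E[X]$ and at most $r$ times the expected minimum of $r$ copies of $X$. If the tail is log-convex, both bounds are reversed. We prove this theorem in a few lines. The cost exceeds $c$ exactly when every replica outlasts its share of the first $c$ units of work. Since the shares add up to $c$, each bound is a single application of concavity. The argument compares entire distributions, and it requires neither a density nor a symmetric scheduling policy.

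## 1. INTRODUCTION

### 1.1 Motivation

Running several copies of a task protects a job against a slow server, but every copy consumes server time until it is canceled. The total cost is easy to find when the copies start together. In a queueing system they usually start at different times, whose joint distribution is hard to determine.

The central theorem of Joshi, Soljanin and Wornell [4, Theorem 3] bounds the expected cost regardless of these times. It is the basis of their dichotomy for partial forking: replication adds cost when the service time has a log-concave tail, and saves cost when the tail is log-convex. Their proof rearranges sums of integrals over the intervals between successive starts. We show that these intervals can be ignored.

### 1.2 Organization of this Work

Section 2 defines the system and its cost. Section 3 reviews earlier arguments and explains what is simplified here. Section 4 fixes the notation for log-concavity and start times. Section 5 proves the theorem and derives its consequences for the choice of a redundancy strategy, and Section 6 concludes. Appendix A gives a converse that the main proof does not use.

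## 2. SYSTEM MODEL

### 2.1 Partial Fork-Join Model

**Definition 1 ($(n,r,1)$ partial fork-join system).** There are $n$ servers, each with an initially empty first-come first-served queue. An arriving job places one task at each of $r$ servers. When one of these tasks finishes, all tasks of the job leave the system at once.

The service times $X_1,\dots,X_r$ of a job are i.i.d. copies of a random variable $X>0$ with tail $\bar F(x)=\Pr(X>x)$. They are independent of the job's arrival time, its choice of servers, and the data of all earlier jobs. The arrival process and the scheduling policy are otherwise arbitrary, so the symmetric policies of [4] are included. We write $X_{1:r}=\min(X_1,\dots,X_r)$, so that $\Pr(X_{1:r}>x)=\bar F(x)^r$.

### 2.2 Cost Metric

**Definition 2 (Computing Cost).** The cost $C$ of a job is the sum, over its tasks, of the time each task spends in service.

Expectations are allowed to be infinite.

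## 3. PREVIOUS WORK AND MAIN CONTRIBUTIONS

### 3.1 Related Previous Work

***The Original Proof:*** In [4, Appendix B], $\mathbb E[C]$ is written as a sum of $r$ integrals. For each of the two bounds, the integrals are split, rescaled and regrouped. A separate lemma for each bound then determines the signs of the resulting differences. One of these lemmas also uses the log-concavity of residual service times.

***New-Better-than-Used Service Time:*** A tail is new-better-than-used (NBU) if $\bar F(x+y)\le \bar F(x)\bar F(y)$ for all $x,y\ge0$. Scheduling under this condition and its reverse is studied in [5, 6].

The closest argument to ours is due to Raaijmakers and Borst [8, proof of Theorem 2], who also allow unequal server speeds. They write the tail of the total work as an explicit product, with one case for each number of running replicas, and apply the NBU inequality in each case. This gives $\mathbb E[C]\ge\mathbb E[X]$ for identical servers. The idea of comparing the tail of the cost with that of $X$ is therefore already in their paper. That argument does not treat the bound involving $r\mathbb E[X_{1:r}]$.

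***Other Related Ideas:*** In reliability theory, $C$ is a *total time on test*, and log-concavity of $\bar F$ is the increasing hazard rate property [2]. The inequalities for concave functions used below are classical cases of majorization [7]. Their connection with aging, through the Schur-concavity of the joint tail, is also known [1]. Stolyar [9] studies how the work brought by a job depends on the servers' workloads in a more general $k$-out-of-$d$ model, with particular attention to increasing hazard rates. We have not compared the proofs in that paper with ours.

### 3.2 Main Contributions

Our contribution is the proof. We never calculate how much work each replica has received, and use only the sum of these amounts. This removes the case-by-case formula of [8]. It also reduces the bound involving $r\mathbb E[X_{1:r}]$ to one line of Jensen's inequality. Table I compares the three arguments.

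**Table I.** Proofs of the cost bounds for log-concave $\bar F$.

| | Setup | $\mathbb E[C]\ge\mathbb E[X]$ | $\mathbb E[C]\le r\mathbb E[X_{1:r}]$ |
|---|---|---|---|
| [4] | Sum of $r$ integrals | Regrouping and a lemma | Second regrouping and second lemma |
| [8] | Tail formula with $r$ cases | NBU inequality in each case | Not treated by that argument |
| This work | One tail identity | Chord inequality | Jensen's inequality |

The monotonicity of $r\mathbb E[X_{1:r}]$, which has its own proof in [4], becomes a special case of the theorem. No result from the works above is used in our proofs.

## 4. PRELIMINARY CONCEPTS

### 4.1 Log-concavity of $\bar F$

Let $g=\log\bar F$. Since $X>0$, we have $g(0)=0$.

**Definition 3.** The tail $\bar F$ is *log-concave* (*log-convex*) if $g$ is concave (convex) on $[0,\infty)$.

We allow $g$ to take the value $-\infty$, with the convention $0\cdot(-\infty)=0$. Thus bounded service times are included.

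### 4.2 Relative Task Start Times

Fix a job. For each of its tasks, take the first instant, not before the job's arrival, at which that task's server holds no earlier job. The task starts at this instant unless the job has already finished. Label the tasks in the order of these instants, and measure time from the first. This gives the *relative start times*

$$0=t_1\le t_2\le\dots\le t_r .$$

Under first-come first-served, a job is never delayed by a later one. The $t_i$ and the labeling are therefore determined by the earlier jobs and by this job's arrival time and choice of servers. Hence the $t_i$ are independent of $(X_1,\dots,X_r)$.

The job's finishing time and cost are

$$S=\min_{1\le i\le r}(t_i+X_i),\qquad C=\sum_{i=1}^r (S-t_i)^+, \tag{1}$$

where $x^+=\max(x,0)$. In (1) we also permit $t_i=\infty$ for $i\geq2$, meaning that task $i$ never starts.

## 5. PARTIAL FORKING ($k=1$ CASE)

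### 5.1 Cost Analysis

The following is Theorem 3 of [4], together with its distributional form (2).

**Theorem 1.** *Let $X_1,\dots,X_r$ be i.i.d. copies of $X>0$. Let $0=t_1\le\dots\le t_r\le\infty$ be constants, or random variables independent of $(X_1,\dots,X_r)$, and define $C$ by (1). If $\bar F$ is log-concave, then*

$$\Pr(X>c)\;\le\;\Pr(C>c)\;\le\;\Pr(rX_{1:r}>c)\qquad\text{for all }c>0, \tag{2}$$

*and consequently*

$$\mathbb E[X]\;\le\;\mathbb E[C]\;\le\; r\,\mathbb E[X_{1:r}]. \tag{3}$$

*If $\bar F$ is log-convex, the inequalities in (2) and (3) are reversed.*

*In particular, these bounds hold for every job in the $(n,r,1)$ system. In that system, for any distribution of $X$, we have $\mathbb E[C]=\mathbb E[X]$ when $r=1$, and $\mathbb E[C]=n\mathbb E[X_{1:n}]$ when $r=n$.*

*Proof.* By conditioning, we may take the $t_i$ to be constants. The function $w(s)=\sum_i(s-t_i)^+$ is continuous and strictly increasing from $[0,\infty)$ onto itself, because $t_1=0$. By (1), $C=w(S)$.

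Given $c>0$, choose $s$ with $w(s)=c$ and put $a_i=(s-t_i)^+$. Then $C>c$ if and only if $S>s$. Since every $X_i$ is positive, this happens if and only if $X_i>a_i$ for all $i$. Therefore

$$\Pr(C>c)=\prod_{i=1}^r\bar F(a_i),\qquad\text{where } a_i\ge0\ \text{ and }\ \sum_{i=1}^r a_i=c. \tag{4}$$

If $g=\log \bar F$ is concave, then

$$g(c)\;=\;\sum_{i=1}^r\frac{a_i}{c}\,g(c)\;\le\;\sum_{i=1}^r g(a_i)\;\le\; r\,g\!\left(\frac cr\right). \tag{5}$$

The first inequality holds term by term, because $g$ lies above its chord from $(0,0)$ to $(c,g(c))$. The second is Jensen's inequality. Exponentiating (5) gives (2), since $\bar F(c/r)^r=\Pr(rX_{1:r}>c)$. Integrating (2) over $c>0$ gives (3). If $g$ is convex, both inequalities in (5) are reversed, and so are (2) and (3).

Finally, Section 4.2 shows that every job in the $(n,r,1)$ system satisfies the hypotheses. If $r=1$, then $C=X_1$. If $r=n$, all servers hold the same jobs at all times, so every $t_i$ is $0$ and $C=nX_{1:n}$. ∎

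For example, let the start times be $(0,2,7)$ and let $c=6$. Six units of work have been spent at time $s=4$, and they are shared as $(4,2,0)$. The proof compares this split with the two extremes. The split $(6,0,0)$ corresponds to no replication, and $(2,2,2)$ corresponds to simultaneous starts.

**Remark 1.** The lower bound in (2) needs only $\bar F(\sum_i a_i)\le\prod_i\bar F(a_i)$. It therefore holds for all NBU tails, as in [8]. The upper bound in (2), if it is to hold for all start times, requires log-concavity already when $r=2$. This is shown in Appendix A.

### 5.2 Optimal Value of $r$

The next two corollaries recover the cost comparisons in [4] for replicated jobs.

**Corollary 1 (Expected Cost vs. $r$).** *If $\bar F$ is log-concave (log-convex), then $r\mathbb E[X_{1:r}]$ is non-decreasing (non-increasing) in $r$. Among all $(n,r,1)$ systems with $n$ fixed, $r=1$ ($r=n$) minimizes $\mathbb E[C]$.*

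*Proof.* Apply (3) to $r+1$ tasks with $t_1=\dots=t_r=0$ and $t_{r+1}=\infty$. Here $C=rX_{1:r}$, so

$$r\mathbb E[X_{1:r}]\le(r+1)\mathbb E[X_{1:r+1}]$$

for log-concave $\bar F$, and the reverse holds for log-convex $\bar F$.

In the log-concave case, every policy has $\mathbb E[C]\ge\mathbb E[X]$, and $r=1$ attains this value. In the log-convex case, every policy has $\mathbb E[C]\ge r\mathbb E[X_{1:r}]\ge n\mathbb E[X_{1:n}]$, and $r=n$ attains the last value. ∎

### 5.3 Choice of Servers and Early Cancellation

Under *early cancellation*, only the first task to reach the head of its queue is served. Ties are broken without regard to service times.

**Corollary 2 (Cost of Different Policies).** *Fix $r$, and let $\bar F$ be log-concave (log-convex). Among all start times allowed in Theorem 1, simultaneous starts maximize (minimize) $\mathbb E[C]$. Early cancellation has expected cost no larger (no smaller) than that of any $(n,r,1)$ system.*

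*Proof.* Simultaneous starts have expected cost $r\mathbb E[X_{1:r}]$, and early cancellation has expected cost $\mathbb E[X]$. These are the two bounds in (3). ∎

## 6. CONCLUDING REMARKS

For i.i.d. service times that are independent of the start times, the start times affect $\Pr(C>c)$ only through the way they divide $c$ units of work among the replicas. With a log-concave tail, concentrating the work on one replica gives the best chance of finishing within that budget. With a log-convex tail, dividing it equally does. The cost dichotomy follows by integrating over the budget.

The argument concerns the cost of jobs that need one task to finish. It does not address the latency formulas of [4], or the separate results there for jobs that need $k>1$ tasks.

## APPENDIX

## A. A CONVERSE FOR LOG-CONCAVITY OF $\bar F$

This is the classical characterization by Schur-concavity [1, 7], expressed in terms of cost.

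**Property 1.** *Let $r=2$. If $\Pr(C>c)\le\Pr(2X_{1:2}>c)$ for all $c>0$ and all constants $t_2\geq0$, then $\bar F$ is log-concave. If the reverse inequality always holds, then $\bar F$ is log-convex.*

*Proof.* Given $x>y\ge0$, take $t_2=x-y$ and $c=x+y$. In (4) we then have $s=x$ and $(a_1,a_2)=(x,y)$. The hypothesis becomes

$$g(x)+g(y)\le 2g\!\left(\frac{x+y}{2}\right).$$

Repeated bisection gives $g(qx+(1-q)y)\ge qg(x)+(1-q)g(y)$ for every dyadic $q\in(0,1)$.

Let $0<\theta<1$. Since $g$ is non-increasing, every dyadic $q\in[\theta,1)$ satisfies

$$g(\theta x+(1-\theta)y)\ge g(qx+(1-q)y)\ge qg(x)+(1-q)g(y).$$

Letting $q\downarrow\theta$ proves concavity. For the second statement, reverse the inequalities and use dyadic $q\uparrow\theta$. ∎
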